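# ON THE LEVEL AT WHICH A QUANTILE BECOMES EXTREME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributions whose tail differs from a Pareto tail $cx^{-\alpha}$ by at most $A(cx^{-\alpha})^{1+b}$, where $A,b$ are given and $\alpha,c$ are unknown. For every sequence of levels $q_n\to0$ we find the sharp asymptotics of the minimax accuracy of estimating the upper $q_n$-quantile. Accuracy is measured on the logarithmic scale, with a prescribed probability of error in each direction. There is an explicit critical level $q_n^*\asymp n^{-1/(1+2b)}$: when $nq_n\to\infty$, the midpoint of the classical distribution-free confidence interval is asymptotically minimax if and only if $\liminf q_n/q_n^*\ge1$. The accuracy is not monotone in the level, and is best at levels of order $q_n^*$. Under a restriction on the density we find a similar threshold for the empirical quantile.

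**Key words.** extreme quantile, heavy-tailed distribution, minimax bounds, order statistics

## 1. Introduction

Risk in insurance, finance and hydrology is commonly measured by a quantile of a heavy-tailed distribution. Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ such that

$$\mathbf P(X>x)=cx^{-\alpha}\bigl(1+O(x^{-b\alpha})\bigr)\qquad(x\to\infty).\tag{1}$$

Here $\alpha>0$ is the *tail index*, $c>0$ is the *tail constant*, and $b>0$. The upper quantile of level $q$ is $x_q=\inf\{x:\mathbf P(X>x)\le q\}$. We write $X_{(1)}\ge\dots\ge X_{(n)}$ for the order statistics and put $r=b/(1+2b)$.

There are two approaches to inference on $x_q$. The first ignores (1) and uses the order statistics of rank close to $nq$. It leads to the empirical quantile and to the distribution-free confidence interval of Thompson [14]; see Pfanzagl [13] on the optimality of the empirical quantile at a fixed level. The second approach, due to Weissman [15], extrapolates a fitted Pareto tail. The limit theory and the tuning of such estimators are treated in [6], [8].

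Minimax theory has dealt mostly with the tail index. Hall and Welsh [9] showed that the best rate is $n^{-r}$. Drees [4] obtained asymptotic minimax bounds under zero-one loss. Carpentier and Kim [2] found the rate when $b$ is unknown. For recent work on conservative estimation of the tail index see [7].

Lower bounds for quantiles were given by Novak [11], [12]. Theorem 3 of [11] concerns the levels $q_n=vn^{-1/(1+2b)}$, and bounds the root mean squared relative error from below by a multiple of $n^{-r}$. It requires $v$ to be below a certain value, and the bound vanishes as $v$ approaches that value. No matching estimator is given.

This raises a question. Is there a definite level above which assumption (1) is of no use and below which extrapolation pays, and what is the best accuracy on either side of it?

We answer the question when the constant in (1) is bounded by a given number and $q_n\to0$. Theorem 1 gives the minimax accuracy, with the exact constant, at all such levels. Theorem 2 identifies the critical level. Theorem 3 shows that the levels studied in [11] are the easiest ones. Theorem 4 gives the critical level under the density condition of [9]. We are not aware of earlier results of this kind for quantiles.

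Our criterion of accuracy comes from Huber [10]. The duality between hardest pairs of distributions and linear estimators is due to Donoho [3]; see also Armstrong and Kolesár [1]. That theory does not apply directly, because under (1) a quantile is not even locally a linear functional: the support may have a gap at $x_q$. The effect of a fixed gap is classical [5]. Here the gap shrinks, and its admissible size depends on the perturbation of the rest of the tail.

The results are stated in section 2 and proved in section 3.

## 2. Minimax bounds

Fix $b>0$ and $A>0$. Let $\mathcal H(b,A)$ be the class of distributions on $(0;\infty)$ such that, for some $\alpha,c>0$,

$$\Bigl|\frac{\mathbf P(X>x)}{cx^{-\alpha}}-1\Bigr|\le A(cx^{-\alpha})^b\qquad\text{whenever } cx^{-\alpha}\le 1/2.\tag{2}$$

The union of these classes over $A$ is the class $\mathcal H(b)$ of [11]. Both $\mathcal H(b,A)$ and the error $\alpha\log(\hat x/x_q)$ are invariant under the maps $x\mapsto kx^l$ $(k,l>0)$, so we do not restrict $\alpha$ and $c$.

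Fix $\varepsilon\in(0;1/2)$ and put $z=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function. The *accuracy* $\Delta_n(\hat x)$ of an estimator $\hat x$ of $x_q$, $q=q_n$, is the infimum of those $\Delta$ for which

$$\mathbf P\bigl(\alpha\log(\hat x/x_q)>\Delta\bigr)\le\varepsilon,\qquad \mathbf P\bigl(\alpha\log(\hat x/x_q)<-\Delta\bigr)\le\varepsilon\tag{3}$$

for all distributions of the class. Put $\Delta_n=\inf_{\hat x}\Delta_n(\hat x)$. We call $\hat x$ *asymptotically minimax* if $\Delta_n(\hat x)\sim\Delta_n$.

Denote

$$\delta_n=Aq_n^b,\qquad d_n=\frac z{\sqrt{nq_n}},\qquad \lambda_n=\frac{d_n}{\delta_n},$$

$$\lambda_*=\frac{(1+b)^{1+b}}{b^b},\qquad q_n^*=\Bigl(\frac{z}{\lambda_*A\sqrt n}\Bigr)^{2/(1+2b)}.$$

Thus $\lambda_n\le\lambda_*$ if and only if $q_n\ge q_n^*$.

Let $\mathbb H$ be the Hilbert space of absolutely continuous functions $g$ on $\mathbf R$ with $g(-\infty)=0$ and $\|g\|^2=\int g'(s)^2e^{-s}\,ds<\infty$. Let $\mathcal G$ consist of those $g\in\mathbb H$ for which there are (necessarily unique) numbers $\beta,\gamma$ with

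$$|g(s)-\beta-\gamma s|\le e^{-bs}\qquad(s\in\mathbf R).\tag{4}$$

Define

$$\Omega(\lambda)=\sup_{g\in\mathcal G,\ \|g\|\le\lambda}\bigl\{g(0)-|g(0)-\beta|\bigr\},\qquad \Gamma=\sup_{g\in\mathcal G,\ \|g\|\le1}\gamma .$$

One may think of $g$ as a perturbation of $-\log\mathbf P(X>x)$ near $x_q$, and of $\beta+\gamma s$ as the change of the Pareto asymptote. Then $1-|g(0)-\beta|$ is the room that (2) leaves for a gap at $x_q$.

**Theorem 1.** *For every sequence $q_n\to0$,*

$$\Delta_n\sim\delta_n\bigl(1+\Omega(\lambda_n)\bigr).\tag{5}$$

*The function $\Omega$ is concave, $\Omega(\lambda)=\lambda$ for $\lambda\le\lambda_*$, and $\Omega(\lambda)<\lambda$ for $\lambda>\lambda_*$. Moreover, $0<\Gamma<\infty$ and*

$$\Delta_n\sim Aq_n^b+\frac z{\sqrt{nq_n}}\qquad\text{if } q_n\ge q_n^*,\tag{6}$$

$$\Delta_n\sim\Gamma A^{1-2r}z^{2r}n^{-r}\log\frac{q_n^*}{q_n}\qquad\text{if } q_n/q_n^*\to0.\tag{7}$$

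Levels far below $1/n$ are allowed. By Chebyshev's inequality, the maximal mean square of $\alpha\log(\hat x/x_q)$ is at least $\varepsilon\Delta_n^2$. Hence (5) also yields a lower bound on the mean squared error at every level. We do not find the exact constant for that loss, nor a closed form for $\Omega$ beyond $\lambda_*$.

Suppose now that $nq_n\to\infty$. Put $z_n=z+(nq_n)^{-1/4}$ and $k^\pm=\lceil nq_n\pm z_n\sqrt{nq_n}\,\rceil$. Then $[X_{(k^+)};X_{(k^-)}]$ is Thompson's interval. For large $n$ it misses $x_q$ on each side with probability at most $\varepsilon$, whatever the distribution. Its midpoint on the logarithmic scale and the empirical quantile are

$$\bar x_n=\sqrt{X_{(k^+)}X_{(k^-)}},\qquad \tilde x_n=X_{(\lceil nq_n\rceil)}.$$

**Theorem 2.** *If $q_n\to0$ and $nq_n\to\infty$, then*

$$\Delta_n(\bar x_n)\sim\delta_n+d_n,\qquad \Delta_n(\tilde x_n)\sim2\delta_n+d_n.\tag{8}$$

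*The estimator $\bar x_n$ is asymptotically minimax if and only if $\liminf q_n/q_n^*\ge1$. The empirical quantile is never asymptotically minimax over $\mathcal H(b,A)$.*

Above the critical level, therefore, the knowledge of $b$ and $A$ is of no use: $\bar x_n$ depends on neither. Below it, the estimators constructed in section 3, which use $b$ and $A$, are strictly better.

The theorems also apply to intervals. Suppose that $[x^-;x^+]$ misses $x_q$ on each side with probability at most $\varepsilon$, and that $\alpha\log(x^+/x^-)\le2\Delta_n'$ with probability tending to 1, uniformly over the class. Its midpoint obeys (3) with $\Delta_n'$ and $\varepsilon+o(1)$. By (5) and the concavity of $\Omega$, we get $\Delta_n'\ge(1+o(1))\Delta_n$. The proof of Theorem 2 shows that Thompson's interval attains this bound when $q_n\ge q_n^*$.

For example, $\mathcal H(1,1/2)$ contains the Fréchet distributions, and for this class $q_n^*=(z^2/4n)^{1/3}$. With $\varepsilon=0.025$ and $n=10^4$ the formula gives $0.046$.

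By (5),

$$\Delta_n\sim A^{1-2r}z^{2r}n^{-r}\,\Psi(\lambda_n),\qquad \Psi(\lambda)=\lambda^{-2r}\bigl(1+\Omega(\lambda)\bigr).$$

**Theorem 3.** *The function $\Psi$ is continuous, decreases strictly on $(0;2b]$, and tends to infinity as $\lambda\to0$ and as $\lambda\to\infty$. If $b\le1$, its only point of global minimum is $\lambda=2b$.*

Thus, among levels $q_n\to0$, the rate $n^{-r}$ is attainable only when $q_n\asymp n^{-1/(1+2b)}$. For $b\le1$ the easiest quantile has level $(z/(2bA\sqrt n))^{2/(1+2b)}$. Above this level, moving further into the tail makes estimation easier.

The term $Aq_n^b$ in (6) arises because (2) does not restrict the density. The existence of a sharp threshold does not depend on this feature. Following [9], let $\mathcal D(b,A)$ be the class of distributions on $(0;\infty)$ with a density $f$ such that, for some $\alpha,c>0$,

$$\Bigl|\frac{f(x)}{c\alpha x^{-\alpha-1}}-1\Bigr|\le A(cx^{-\alpha})^b\qquad\text{whenever } cx^{-\alpha}\le1/2.$$

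**Theorem 4.** *Let $q_n\to0$ and $nq_n\to\infty$, and define the accuracy over $\mathcal D(b,A)$. Then $\Delta_n(\tilde x_n)\sim d_n$. The empirical quantile is asymptotically minimax if and only if $\limsup\lambda_n\le1$.*

## 3. Proofs

We drop the index $n$ from $q_n,\delta_n,d_n$ and put $\ell=\log(1/q)$. For an array $m=(m_s)_{s\in\mathbf R}$ with finitely many nonzero entries, denote

$$\sigma^2(m)=\sum_{s,s'}m_sm_{s'}e^{\min(s,s')},\qquad B(m)=\sum_{s\ne0}|m_s|e^{-bs}+\Bigl|\frac{m_0}2\Bigr|+\Bigl|1-\frac{m_0}2\Bigr|.$$

In $\mathbb H$, evaluation at $s$ is the inner product with $e^{\min(s,\cdot)}$. Hence

$$|g(s)|\le e^{s/2}\|g\|,\qquad \max_{\|g\|\le1}\sum m_sg(s)=\sigma(m).$$

Call $g\in\mathcal G$ *regular* if it is smooth, vanishes near $-\infty$, equals $\beta+\gamma s$ near $+\infty$, and obeys (4) with right-hand side $\vartheta e^{-bs}$ for some $\vartheta<1$.

**Lemma 1.** *Let $\lambda,\eta>0$.*

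(a) *The suprema defining $\Omega(\lambda)$ and $\Gamma$ are attained. They do not change if $g$ is required to be regular and the inequality for $\|g\|$ is made strict.*

(b) *There are arrays $m,m'$ such that*

$$\sum m_s=1,\quad\sum sm_s=0,\quad \lambda\sigma(m)+B(m)\le1+\Omega(\lambda)+\eta,$$

$$\sum m'_s=0,\quad\sum sm'_s=1,\quad \sigma(m')+\sum|m'_s|e^{-bs}\le\Gamma+\eta.$$

*Proof.* Let $S\subset\mathbf Q$ be a finite set containing 0 and 1. Let $K_S$ be the set of triples $(g,\beta,\gamma)$ with $\|g\|\le\lambda$ that obey (4) on $S$. The constraints at 0 and 1 bound $\beta$ and $\gamma$, so $K_S$ is weakly compact. The function $g(0)-|g(0)-\beta|$ is weakly continuous. Therefore $\Omega(\lambda)$ is attained, and for some $S$ the maximum over $K_S$ is at most $\Omega(\lambda)+\eta$.

Write the constraints as $g(s)-\beta-\gamma s-\rho_s=0$ with $|\rho_s|\le e^{-bs}$ $(s\in S)$. The function to be maximized becomes $\beta+\rho_0-|\rho_0|$, which is concave. The finitely many equality constraints remain solvable when their right-hand sides are slightly perturbed, so Lagrange multipliers $m_s$ exist. The maximum over $K_S$ then equals

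$$\sup\Bigl\{\beta+\rho_0-|\rho_0|+\sum m_s\bigl(g(s)-\beta-\gamma s-\rho_s\bigr)\Bigr\},$$

taken over $\|g\|\le\lambda$, $|\rho_s|\le e^{-bs}$ and all real $\beta,\gamma$. Finiteness forces $\sum m_s=1$ and $\sum sm_s=0$. The supremum is then

$$\lambda\sigma(m)+\sum_{s\ne0}|m_s|e^{-bs}+(|1-m_0|-1)_+=\lambda\sigma(m)+B(m)-1.$$

The same argument, with the objective $\gamma$ and $\lambda=1$, shows that $\Gamma$ is attained and yields $m'$.

It remains to approximate a given $g\in\mathcal G$ by regular functions. Put $\rho(s)=g(s)-\beta-\gamma s$. Let $\chi$ be a smooth function that increases from 0 to 1 on $[0;1]$ and is constant on either side. Put

$$g_N(s)=\chi(s+N)g(s)-\chi(s-N)\rho(s).$$

For large $N$ this function obeys (4) with the same $\beta,\gamma$. Also $g_N\to g$ in $\mathbb H$, since $g(s)=o(e^{s/2})$ at $-\infty$ and $\rho(s)\to0$ at $+\infty$. Convolution with a narrow smooth symmetric density of compact support preserves $\beta,\gamma$. It increases the norm and the bound in (4) by a factor arbitrarily close to 1. Multiplying by a constant slightly less than 1 gives the required function. ∎

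We now construct the distributions used in the lower bounds. Let $g$ be regular with constant $\vartheta$. Let $p=p_n\to0$ and $L=\log(1/p)$. Choose $u,\mu\ge0$ and $\omega>0$, depending on $n$, so that

$$u\le Ap^b,\qquad u|g(0)-\beta|+\mu\le\vartheta Ap^b,\qquad \omega\to0,\qquad \omega/p^b\to\infty.$$

For large $n$ define positive random variables $Y_\pm$ and a map $\psi$ by

$$\mathbf P(Y_\pm>t)=e^{-M_\pm(t)},\qquad M_\pm(t)=t\pm ug(t-L)\quad(t\ge0),$$

$$\psi(y)=y+\mu\,\mathrm{sgn}(y-L)\bigl(1-|y-L|/\omega\bigr)_+,$$

where $\mathrm{sgn}\,0=-1$. The map $\psi$ is increasing and opens a gap of length $2\mu$ at $L$. Let $P_\pm$ be the distribution of $\exp\psi(Y_\pm)$.

**Lemma 2.** (a) *For large $n$, $P_\pm\in\mathcal H(b,A)$, with tail indices $1\pm u\gamma$.*

(b) *Suppose $npu^2\|g\|^2\to\kappa^2$, where $0<\kappa<z$. Let $y_\pm$ be the logarithms of the $q$-quantiles of $P_\pm$. Then $\Delta_n\ge(1+o(1))|y_+-y_-|/2$.*

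*Proof.* (a) Put $\Lambda(t)=-\log\mathbf P(\psi(Y_\pm)>t)$ and $T(t)=t\pm u(\beta+\gamma(t-L))$. If $t\ge0$ and $|t-L|>\omega$, then $\Lambda(t)=M_\pm(t)$, so $|\Lambda(t)-T(t)|\le\vartheta Ae^{-bt}$. If $|t-L|\le\omega$, then $\Lambda(t)=M_\pm(t')$ with $|t'-t|\le\mu$, and

$$|\Lambda(t)-T(t)|\le\mu+u|g(0)-\beta|+o(p^b)\le(\vartheta+o(1))Ae^{-bt}.$$

For some constant $C$, the difference $\Lambda-T$ vanishes for $t>L+C$. On $[0;L+C]$ both $\Lambda(t)-T(t)$ and $T(t)-t$ are $O(p^bL)=o(1)$. Hence, for large $n$,

$$|e^{T(t)-\Lambda(t)}-1|\le Ae^{-bT(t)}\qquad\text{whenever } T(t)\ge\log2.$$

This is (2).

(b) The map $\psi$ is the same for both distributions, so testing $P_+$ against $P_-$ is no easier than testing $Y_+$ against $Y_-$. Put $s=y-L$ and $\xi=g'-g$. Integration by parts gives

$$\int\xi e^{-s}ds=0,\qquad \int\xi^2e^{-s}ds=\|g\|^2.$$

The density of $Y_\pm$ is $e^{-y}(1\pm ug'(s))e^{\mp ug(s)}$. Thus the log-likelihood ratio of one observation is $2u\xi(s)+O(u^3)$, and it vanishes for $s<-C$. Under the two hypotheses its mean is $\pm2pu^2\|g\|^2(1+o(1))$, its variance is $4pu^2\|g\|^2(1+o(1))$, and its third absolute moment is $O(pu^3)$.

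By Lyapunov's theorem, the log-likelihood ratio of the sample converges in law to $\mathcal N(\pm2\kappa^2;4\kappa^2)$. The least sum of the two error probabilities therefore tends to $2\Phi(-\kappa)>2\varepsilon$.

Suppose an estimator obeys (3) with $\Delta/(1+u\gamma)+\Delta/(1-u\gamma)<|y_+-y_-|$. Comparing it with a suitable point between the two quantiles gives a test with both error probabilities at most $\varepsilon$. This is impossible for large $n$. ∎

All estimators of $\log x_q$ used below are equivariant under increasing affine maps of $\log X$. In bounding their errors we may therefore assume $\alpha=c=1$. Put

$$\Lambda(t)=-\log\mathbf P(\log X>t),\qquad R(t)=\Lambda(t)-t,\qquad Q(v)=\inf\{t:\Lambda(t)\ge v\}.$$

Then $\log x_q=Q(\ell)$. We may write $\log X_i=Q(E_i)$, where the $E_i$ are independent standard exponential variables. By (2), uniformly over the class,

$$|R(t)|\le(1+o(1))Ae^{-bt},\qquad |Q(t)-t|\le(1+o(1))Ae^{-bt}\qquad(t\to\infty).\tag{9}$$

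The empirical counterparts of $Q$ and $\Lambda$ are

$$\hat Q(v)=\log X_{(\lceil ne^{-v}\rceil)},\qquad \hat\Lambda(t)=-\log\bigl(n^{-1}\#\{i:\log X_i>t\}\bigr).$$

We use the standard limit theorem for tail processes (see [8, Chapters 2 and 5]). If $p\to0$, $np\to\infty$ and $L=\log(1/p)$, then the two processes

$$W_n(s)=\sqrt{np}\,\bigl(E_{(\lceil npe^{-s}\rceil)}-L-s\bigr),\qquad \sqrt{np}\,\Bigl(L+s+\log\frac{\#\{i:E_i>L+s\}}n\Bigr)$$

converge jointly in law, uniformly on compact sets, to the same process $W(e^s)$, where $W$ is a Brownian motion. In particular, $\sum m_sW_n(s)\Rightarrow\mathcal N(0;\sigma^2(m))$. Together with (9) this gives, for fixed $s$,

$$\bigl|\hat Q(L+s)-L-s-(np)^{-1/2}W_n(s)\bigr|\le(1+o_{\mathbf P}(1))Ap^be^{-bs}.\tag{10}$$

Since $\log X_i>t$ if and only if $E_i>\Lambda(t)$, it also gives

$$\hat\Lambda(t)=\Lambda(t)-(np)^{-1/2}\bigl(W_n(0)+o_{\mathbf P}(1)\bigr)\tag{11}$$

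uniformly over any shrinking neighborhood of $L$. The remainders are bounded in terms of the $E_i$ alone, so they are uniform over the class.

*Proof of Theorem 1.* We begin with the properties of $\Omega$. It is concave, because a concave function is maximized under jointly convex constraints.

We have $g(0)\le\|g\|$. Since the supremum is attained, $\Omega(\lambda)=\lambda$ is possible only if $g(s)=\lambda e^{\min(s,0)}$ belongs to $\mathcal G$. For this function necessarily $\gamma=0$ and $\beta=\lambda=g(0)$. Condition (4) then means that $\lambda x^b(1-x)\le1$ for $0<x<1$, that is, $\lambda\le\lambda_*$. This proves the assertion about $\lambda_*$.

A small multiple of $\max(s,0)$ belongs to $\mathcal G$, so $\Gamma>0$. The map $g\mapsto e^{bh}g(\cdot+h)$ takes $\mathcal G$ onto itself and multiplies norms by $e^{(b+1/2)h}$. Hence

$$\Omega\bigl(\lambda e^{(b+1/2)h}\bigr)=e^{bh}\sup_{g\in\mathcal G,\ \|g\|\le\lambda}\bigl\{g(h)-|g(h)-\beta-\gamma h|\bigr\}.\tag{12}$$

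For $\lambda=1$ and $h\to\infty$ the right-hand side is $e^{bh}(\Gamma h+O(1))$. Thus (6) and (7) follow from (5).

To prove (5), we may pass to subsequences and assume that $\lambda_n\to\lambda\in[0;\infty]$. In Lemma 2 we take $\omega=p^{b/2}$.

*Case $0<\lambda<\infty$: lower bound.* Take a regular $g$ with $\|g\|<\lambda$ for which $g(0)-|g(0)-\beta|$ is close to $\Omega(\lambda)$. In particular, $g(0)>0$. We may take $\vartheta$ as close to 1 as we wish. Apply Lemma 2 with

$$p=q,\qquad u=\delta,\qquad \mu=\delta(\vartheta-|g(0)-\beta|).$$

Then $\kappa=z\|g\|/\lambda<z$. The $q$-quantiles of $Y_\pm$ are $\ell\mp ug(0)(1+o(1))$. They lie on opposite sides of the gap, so

$$y_\pm=\ell\mp(ug(0)+\mu)(1+o(1)).\tag{13}$$

Hence $\liminf\Delta_n/\delta\ge1+\Omega(\lambda)$.

*Case $0<\lambda<\infty$: upper bound.* Take $m$ from Lemma 1, and put

$$\hat a=\hat Q(\ell+1)-\hat Q(\ell),\qquad D=\hat a\,\delta\,\bigl(\lambda\sigma(m)+B(m)+\eta\bigr),$$

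$$G(t)=\sum_{s\ne0}m_s\hat Q(\ell+s)+m_0\bigl[t-\hat a(\hat\Lambda(t)-\ell)\bigr],$$

$$V(t)=t-\frac{G(t-D)+G(t+D)}2 .$$

Let $I=\{t:|t-\hat Q(\ell)|\le C\hat a\delta\}$, where $C$ is a large constant. We estimate $y=\log x_q$ by

$$\hat y=\inf\{t\in I:V(t)\ge0\}.$$

If this set is empty, or $V$ is not finite on $I$, let $\hat y$ be the right end-point of $I$.

Apply (10) and (11) with $p=q$. Here $(nq)^{-1/2}=\lambda_n\delta/z$, so $\hat a=1+o_{\mathbf P}(1)$ and $\hat Q(\ell)=\ell+O_{\mathbf P}(\delta)$. Put $N=(nq)^{-1/2}\sum m_sW_n(s)$. Uniformly over $t$ within distance $D$ of $I$,

$$\bigl|G(t)-\ell-N+m_0R(t)\bigr|\le\delta\sum_{s\ne0}|m_s|e^{-bs}+o_{\mathbf P}(\delta).$$

Suppose that $t\in I$ and $t-D\ge y$. Then $\Lambda(t-D)\ge\ell$, that is, $t-\ell\ge D-R(t-D)$. Therefore

$$V(t)\ge D-N-\Bigl(1-\frac{m_0}2\Bigr)R(t-D)+\frac{m_0}2R(t+D)-\delta\sum_{s\ne0}|m_s|e^{-bs}-o_{\mathbf P}(\delta).$$

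By (9) and the definition of $B(m)$,

$$V(t)\ge(\lambda\sigma(m)+\eta)\delta-N-o_{\mathbf P}(\delta).$$

If instead $t\in I$ and $t+D<y$, then $\Lambda(t+D)<\ell$. In the same way,

$$V(t)\le-(\lambda\sigma(m)+\eta)\delta-N+o_{\mathbf P}(\delta).$$

On the event that $y\pm D\in I$ and $V$ is finite on $I$, the inequality $\hat y>y+D$ implies $V(y+D)<0$. The inequality $\hat y<y-D$ implies $V(t)\ge0$ for some $t\in I$ with $t<y-D$. So these two errors require, respectively,

$$\pm N/\delta\ge\lambda\sigma(m)+\eta-o_{\mathbf P}(1).$$

Since $N/\delta\Rightarrow\mathcal N(0;\lambda^2\sigma^2(m)/z^2)$, each has limiting probability strictly less than $\varepsilon$. By the choice of $C$, the probability of the excluded event can be made smaller than the remaining margin. Thus $\limsup\Delta_n/\delta\le1+\Omega(\lambda)+2\eta$, and $\eta$ is arbitrary.

*Case $\lambda=0$.* We need $\Delta_n\sim\delta$. Take a regular $g$ with $g(0)>0$ and $\|g\|<1$. Apply Lemma 2 with $p=q$, $u=d$ and $\mu=\vartheta\delta-d|g(0)-\beta|$. Relation (13) remains valid, so $\liminf\Delta_n/\delta\ge\vartheta$, where $\vartheta$ may be arbitrarily close to 1. The upper bound follows from (8), whose proof below does not use (5).

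*Case $\lambda=\infty$.* Define $p$ by $Ap^b=z/\sqrt{np}$, and put $L=\log(1/p)$ and $h=\log(p/q)$. Then $\lambda_n=e^{(b+1/2)h}$ and $h\to\infty$. By (12), we need $\Delta_n\sim\Gamma Ap^bh$.

Take a regular $g$ with $\|g\|<1$ and $\gamma$ close to $\Gamma$. Apply Lemma 2 with $u=Ap^b$ and $\mu=0$. For large $n$,

$$y_\pm=L+\frac{h\mp u\beta}{1\pm u\gamma}.$$

So $|y_+-y_-|/2\sim\gamma Ap^bh$, which gives the lower bound.

For the upper bound take $m'$ from Lemma 1, and put $\hat y=\hat Q(L)+h\sum m'_s\hat Q(L+s)$. By (9) and (10),

$$\Bigl|\frac{\hat y-Q(\ell)}{Ap^bh}-\frac1z\sum m'_sW_n(s)\Bigr|\le\sum|m'_s|e^{-bs}+o_{\mathbf P}(1).$$

Hence (3) holds for large $n$ with $\Delta=(\Gamma+2\eta)Ap^bh$. ∎

*Proof of Theorem 2.* The number of the $E_i$ exceeding $\ell$ is binomial with parameters $n,q$. By the Berry–Esseen inequality, each of the events $\{E_{(k^+)}>\ell\}$ and $\{E_{(k^-)}<\ell\}$ has probability at most

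$$1-\Phi(z_n)+O((nq)^{-1/2})\le\varepsilon-c_1(nq)^{-1/4}$$

for large $n$, where $c_1>0$.

By Rényi's representation, $E_{(k^-)}-E_{(k^+)}$ is a sum of independent exponential variables with means $1/j$, $k^-\le j<k^+$. Fix $\eta>0$. By Chebyshev's inequality, outside an event of probability $O((nq)^{-1/2})$ this difference is at most $2d(1+\eta)$, and $|E_{(k^\pm)}-\ell|\le\eta$. Then (9) gives

$$\tfrac12\log\bigl(X_{(k^-)}/X_{(k^+)}\bigr)\le(1+\eta)d+(1+o(1))e^{b\eta}\delta.$$

The left-hand side bounds $\log(\bar x_n/x_q)$ when $E_{(k^+)}\le\ell$. It bounds $-\log(\bar x_n/x_q)$ when $E_{(k^-)}\ge\ell$. Hence $\Delta_n(\bar x_n)\le(1+o(1))(\delta+d)$. The bound $\Delta_n(\tilde x_n)\le(1+o(1))(2\delta+d)$ follows directly from (9) and (10).

For the reverse inequalities, fix $\vartheta<1$ and use Lemma 2(a) with $g=0$, $u=0$, $p=q$, $\mu=\vartheta\delta$ and $\omega=\sqrt{\delta+d}$. For this distribution $Q=\psi$ and $Q(\ell)=\ell-\vartheta\delta$. Thus $Q(v)-Q(\ell)\ge v-\ell$ for all $v$, and

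$$Q(v)-Q(\ell)=v-\ell+2\vartheta\delta(1+o(1))\qquad\text{if } 0<v-\ell=o(\omega).$$

Each of the variables $E_{(\lceil nq\rceil)}$ and $(E_{(k^-)}+E_{(k^+)})/2$ exceeds $\ell+\vartheta d$ with probability tending to $1-\Phi(\vartheta z)>\varepsilon$. On the corresponding events,

$$\log(\tilde x_n/x_q)\ge\vartheta(d+2\delta)(1+o_{\mathbf P}(1)),\qquad \log(\bar x_n/x_q)\ge\vartheta(d+\delta)(1+o_{\mathbf P}(1)).$$

Letting $\vartheta\to1$ proves (8).

By Theorem 1, $(1+\lambda)/(1+\Omega(\lambda))$ equals 1 on $[0;\lambda_*]$, exceeds 1 for $\lambda>\lambda_*$, and tends to infinity with $\lambda$. The ratio $(2+\lambda)/(1+\Omega(\lambda))$ is bounded away from 1. The remaining assertions follow. ∎

*Proof of Theorem 3.* Continuity and the two limits follow from Theorem 1 and (12). On $(0;\lambda_*]$ we have $\Psi(\lambda)=\lambda^{-2r}(1+\lambda)$. This function decreases strictly up to $2b$ and increases strictly afterwards. Note that $\lambda_*/b=(1+1/b)^{1+b}>2$.

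Let $b\le1$. Then $\lambda_*\ge4b$, since $(1+1/b)^{1+b}$ decreases in $b$. Put $\nu=\sqrt{\lambda_*^2-b^2}$, and let

$$g(s)=\nu e^s\quad(s\le0),\qquad g(s)=\nu+bs\quad(s\ge0).$$

Then $\|g\|=\lambda_*$. For $s<0$, the function $g(s)-\nu-bs$ is the difference of $b|s|$ and $\nu(1-e^s)$, both of which lie in $[0;e^{-bs}]$. So $g\in\mathcal G$.

For $\lambda=\lambda_*e^{(b+1/2)h}$ with $h\ge0$, formula (12) yields

$$1+\Omega(\lambda)\ge1+e^{bh}(\nu+bh)\ge e^{bh}(1+\nu).$$

Hence $\Psi(\lambda)\ge\lambda_*^{-2r}(1+\nu)$ for all $\lambda\ge\lambda_*$. This bound exceeds $\Psi(2b)$ if and only if $S(\lambda_*/(2b))>\lambda_*-\nu$, where

$$S(x)=1+2bx-(1+2b)x^{2r}.$$

We have $S(1)=S'(1)=0$ and $S''(x)=2rx^{2r-2}\ge2rx^{-2}$ for $x\ge1$. Therefore

$$S\bigl(\lambda_*/(2b)\bigr)\ge S(2)\ge2r(1-\log2)>b/5,$$

whereas $\lambda_*-\nu=b^2/(\lambda_*+\nu)<b/7$. ∎

*Proof of Theorem 4.* For $\alpha=c=1$, the density of $\log X$ is $e^{-t}(1+\theta(t))$, where $|\theta(t)|\le Ae^{-bt}$ for $t\ge\log2$. Put

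$$\Theta(t)=e^t\int_t^\infty\theta(w)e^{-w}dw.$$

Then $\mathbf P(\log X>t)=e^{-t}(1+\Theta(t))$ and $|\Theta(t)|\le Ae^{-bt}$. So $\mathcal D(b,A)\subset\mathcal H(b,A)$. Moreover, uniformly over the class, as $v\to\infty$,

$$Q(v)=v+\Theta(v)+O(e^{-2bv}),\qquad Q'(v)=1+O(e^{-bv})\ \text{ a.e.}$$

Hence, with $p=q$ and fixed $s$,

$$\hat Q(\ell+s)=Q(\ell+s)+(nq)^{-1/2}\bigl(W_n(s)+o_{\mathbf P}(1)\bigr).\tag{14}$$

In particular, $\Delta_n(\tilde x_n)\sim d$.

Suppose that $\limsup\lambda_n\le1$, and fix $\vartheta<1$. Let $\log X$ have the density

$$e^{-t}\Bigl(1\mp\frac{\vartheta dq}{1-q}\Bigr)\quad(0<t\le\ell),\qquad e^{-t}(1\pm\vartheta d)\quad(t>\ell).$$

Here $\alpha=1$ and $c=1\pm\vartheta d$. The relative deviation from $ce^{-t}$ is zero for $t>\ell$ and is $\vartheta d(1+o(1))$ for $0<t\le\ell$. Since $d=\lambda_n\delta$, both distributions belong to $\mathcal D(b,A)$ for large $n$.

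The logarithms of their quantiles are $\ell\pm\vartheta d(1+o(1))$. The number of observations with $\log X_i>\ell$ is a sufficient statistic, and it is binomial. So the least sum of the error probabilities of a test tends to $2\Phi(-\vartheta z)>2\varepsilon$. As in Lemma 2, we obtain $\Delta_n\ge(1+o(1))\vartheta d$. Thus $\tilde x_n$ is asymptotically minimax.

Now let $\lambda_n\to\lambda>1$ along a subsequence. If $\lambda=\infty$, then $\Delta_n=o(d)$ by Theorem 1 and the inclusion of the classes.

Let $\lambda<\infty$, and choose $\eta>0$ with $e^{b\eta}<\lambda$. Define an array $\pi$ with four entries. Put $\pi_{-\eta}=1$ and $\pi_0=-e^{-\eta}$. For a large $J$, determine $\pi_J$ and $\pi_{J+1}$ from $\sum\pi_s=\sum s\pi_s=0$; these two entries are $O(J)$. We have

$$|\Theta(\ell-\eta)-e^{-\eta}\Theta(\ell)|=\Bigl|e^{\ell-\eta}\int_{\ell-\eta}^\ell\theta(w)e^{-w}dw\Bigr|\le\delta e^{b\eta}(1-e^{-\eta}).$$

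Therefore $|\sum\pi_sQ(\ell+s)|\le(B_\pi+o(1))\delta$, where

$$B_\pi=e^{b\eta}(1-e^{-\eta})+O(Je^{-bJ}).$$

Fix $J$ so large that $B_\pi<\lambda(1-e^{-\eta})$.

For $\tau>0$ consider the estimator $\hat Q(\ell)+\tau\sum\pi_s\hat Q(\ell+s)$ of $\log x_q$. By (14), its accuracy is at most $(\lambda\sigma_\tau+\tau B_\pi+o(1))\delta$, where

$$\sigma_\tau^2=1+2\tau\sum\pi_se^{\min(s,0)}+\tau^2\sigma^2(\pi)=1-2\tau(1-e^{-\eta})+O(\tau^2).$$

For small $\tau$ we have $\lambda\sigma_\tau+\tau B_\pi<\lambda$. Hence $\limsup\Delta_n/d<1$ along the subsequence, and $\tilde x_n$ is not asymptotically minimax. ∎
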